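\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{parskip}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The cost of weights in consistent hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

Multi-probe consistent hashing balances keys over $n$ equal nodes in constant
time per operation. We prove that this is impossible once nodes have weights.
With polynomially bounded weights, $\Theta(\log n)$-bit words and
polylogarithmic update time, every stateless, monotone consistent hash with a
constant peak-to-average load ratio needs $\Omega(\log n/\log\log n)$ memory
reads per lookup. More generally, suppose that an update may needlessly move a
share of the keys equal to $\delta \le 1$ times the share of weight it changes.
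For any fixed load ratio above 1, the optimal lookup time is then of order
\[
\min\left\{2^{\Theta(1/\delta)},\ \frac{\log n}{\log\log n}\right\}.
\]
The matching algorithms assume ideal hash functions and use linear space. For
constant $\delta>0$ one of them achieves exact balance with constant lookup time
and constant amortized update time. Bounds hold in expectation, for updates
chosen independently of the hash functions.

\section{Introduction}

A consistent hash, in the sense of Karger et al.\ \cite{Karger}, assigns keys to
nodes using only a shared random seed and the current collection of live nodes.
We call such an assignment \emph{stateless}. Clients that reach the same
collection by different routes agree on every key. In practice nodes differ in
capacity, so systems such as CRUSH \cite{Weil} give each node $u$ a weight $w_u$
and aim to send it a share $w_u/W$ of the keys, where $W$ is the total weight.

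We judge an assignment by two quantities. Its \emph{peak-to-average load ratio}
is the largest factor by which a node exceeds its share. Its \emph{excess}
measures needless movement. When one weight grows by $\Delta$, making the total
$W'$, keys need only move to the node that grew. The excess is at most $\delta$
if at most a share $\delta\Delta/W'$ of the keys moves anywhere else. A hash
with excess 0 is \emph{monotone}. If a node joins or leaves an exactly balanced
hash with excess $\delta$, the movement is at most $1+\delta$ times the minimum.

Appleton and O'Reilly \cite{AO} asked four things of an ideal consistent hash:
\begin{enumerate}
  \item Space linear in the number of nodes.
  \item Constant update time.
  \item Constant lookup time.
  \item A peak-to-average load ratio close to 1.
\end{enumerate}
For equal weights their \emph{multi-probe consistent hash} delivers all four. It
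is stateless and monotone, and $K$ probes per key give a ratio of
$\frac{K}{K-1}+o(1)$. They name weighted consistent hashing as an application
that jump consistent hash \cite{Lamping} cannot serve, but do not analyze
weights. We ask whether their ideal can be met in that setting. Each of the
following weighted algorithms gives up part of it.

The weighted form \cite{SS} of Thaler and Ravishankar's rendezvous hash
\cite{Thaler} is stateless, monotone and exactly balanced. However each lookup
examines every node.

Schindelhauer and Schomaker \cite{SS} hash nodes to a ring. Their \emph{linear
method} divides the distance from a key to a node by the weight of the node, and
they obtain balance with node copies and partitions of the ring. However lookups
take $O(\log n)$ expected time.

The SHARE and SIEVE schemes of Brinkmann, Salzwedel and Scheideler \cite{BSS}
have fast lookups. However they guarantee movement only within a constant factor
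of the minimum.

SPOCA \cite{Chawla} and ASURA \cite{Ishikawa} give each node segments of a line,
and rehash a key until it hits a segment. They are exactly balanced and move the
minimum number of keys. However the segments depend on the history of the system
and must be agreed between clients, so these schemes are not stateless.

We prove that some such sacrifice is necessary, and find its size. Throughout,
weights are polynomially bounded integers and bounds are in expectation. The
algorithms assume ideal hash functions.
\begin{itemize}
  \item With $b$-bit words and update time $\tau$, every stateless monotone hash
    with load ratio $\rho$ reads $\Omega(\log n/\log(2\rho b\tau))$ words per
    lookup. This holds in the cell-probe model, with no limit on computation or
    on the use of addressable memory. With excess $\delta$, the bound becomes
    the smaller of this and $\Omega(2^{\Omega(1/(\rho\delta))}/\rho)$
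    (Theorem~\ref{thm:lower}).
  \item A weighted multi-probe hash is monotone and has expected ratio at most
    $\frac{K}{K-1}$ for all weights and all $K\ge2$ (Theorem~\ref{thm:multi}).
    It can be run in linear space with $O(\sqrt{\log n})$ amortized time per
    update and $O(K\log n/\log\log n)$ time per lookup.
  \item For $1/\log\log n\le\delta\le1$, a second stateless algorithm has ratio
    exactly 1, excess at most $\delta$, linear space and $2^{O(1/\delta)}$
    amortized time per operation (Theorem~\ref{thm:nested} and
    Lemma~\ref{lem:time-nested}).
\end{itemize}
So with weights the four properties can be had for every constant $\delta>0$, at
a price exponential in $1/\delta$, and cannot be had for $\delta=0$.

Neither weights nor monotonicity is costly alone. Without consistency, a
weighted sample can be drawn from a changing set in constant expected time
\cite{HMM,MVN}, and without weights there is \cite{AO}. We know of no earlier
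lower bound on the time needed for both together. The lower bounds of Aspnes,
Safra and Yin \cite{ASY} for monotone hashing concern load rather than time.

\section{Analysis}

Logarithms are to base 2 unless marked. At most $n$ nodes are live at once.
Identifiers and weights are integers at most $n^{\kappa}$, for a fixed
$\kappa\ge1$, and a node is live if its weight is positive. An update sets one
weight. Update sequences start from the empty collection and do not depend on
the seed, which comprises all random bits used by the algorithm.

Keys are drawn from a probability measure $\mu$. For each seed, a stateless hash
is a function $f(k,w)$ that returns a live node for every key $k$ and weight
vector $w\ne0$. Its data structure may depend on history, but its answers may
not. The load of $u$ is $\mu\{k:f(k,w)=u\}$. We say that $f$ has \emph{ratio}
$\rho$ if for every $w\neq 0$
\[
\E\ \max_{u\text{ live}}\ \frac{\mu\{k:f(k,w)=u\}}{w_u/W}\le\rho .
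\]
It has \emph{excess} $\delta$ if, whenever $w'$ is obtained from $w\ne0$ by
adding $\Delta>0$ to the weight of a node $u$, live or not,
\[
\E\ \mu\bigl\{k: f(k,w')\notin\{f(k,w),u\}\bigr\}\le\frac{\delta\Delta}{W'},
\qquad W'=W+\Delta .
\]
Both expectations are over the seed.

As in \cite{AO}, we analyze our algorithms in the limit of many keys per node. A
key is identified with its \emph{probes} $y_1,y_2,\ldots$, which are independent
and uniform in $[0,1)$. The algorithms run on a word RAM with $\Theta(\log
n)$-bit words. Their hash functions are ideal: fully random, real-valued, free
to store, and evaluated and compared in constant time. The lower bound allows
such functions but does not need them, and it holds for any $\mu$.

\subsection{Hashing keys $K$ ways, with weights}\label{sec:multi}

We combine the probes of \cite{AO} with the weighted distance of \cite{SS}. Hash
each node $u$ to one point $h_u$ of the unit ring, and let $d(y,h)=(h-y)\bmod1$.
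The \emph{score} of probe $i$ and live node $u$ is $d(y_i,h_u)/w_u$.
\emph{Weighted multi-probe hashing} uses $K$ probes and returns the node with
the lowest score. Raising $w_u$ lowers the scores of $u$ and changes no others,
so this hash is stateless and monotone.

Its balance follows from a fact about the gaps between probes.

\begin{lemma}\label{lem:gaps}
Let $g_1,\ldots,g_a$ be the gaps between $a\ge1$ independent uniform points on
the ring, and let $\varphi(s)=\sum_i\max(g_i-s,0)$. For every real $m\ge1$,
\[
\E\int_0^\infty\varphi(s)^m\dd s\le\frac1{am}.
\]
\end{lemma}

\begin{proof}
Sort the gaps as $g_{(1)}\le\dots\le g_{(a)}$ and put $g_{(0)}=0$. The
normalized differences $D_j=(a-j+1)(g_{(j)}-g_{(j-1)})$ are distributed as the
spacings of $a-1$ independent uniform points in $[0,1]$; see \cite{Pyke}.

The function $\varphi$ falls from 1 to 0. On $[g_{(j-1)},g_{(j)}]$ it has slope
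$-(a-j+1)$ and falls by $D_j$. So the values
$\varphi(g_{(1)}),\ldots,\varphi(g_{(a-1)})$ are distributed as $a-1$ sorted
uniform points. Where $\varphi$ takes the value $z\in(0,1)$ its slope is
$-J(z)$, where $J(z)-1$ counts those points below $z$ and is binomial with
parameters $a-1$ and $z$. Hence
\[
\E\frac1{J(z)}=\frac{1-(1-z)^a}{az}\le\frac1{az}.
\]
Substituting $z=\varphi(s)$ gives
$\E\int\varphi^m\dd s=\int_0^1z^m\,\E[1/J(z)]\dd z\le\frac1{am}$.
\end{proof}

\begin{theorem}\label{thm:multi}
For every $K\ge2$, weighted multi-probe hashing has ratio $\frac K{K-1}$.
\end{theorem}

\begin{proof}
Let $a=K-1$, and let $T$ be the lowest score among the first $a$ probes. The
last probe wins the key for $u$ only if $d(y_K,h_u)\le w_uT$. Given the node
hashes $h$ and the other probes, this has probability at most $w_uT$. By
symmetry among the probes, the load of every node $u$ is at most
$Kw_u\E[T\mid h]$. So the expected peak-to-average load ratio is at most
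$KW\,\E T$.

Form $\varphi$ from the first $a$ probes. Given these probes, $T>x$ has
probability $\prod_u\varphi(w_ux)$. Apply H\"older's inequality with exponents
$W/w_u$, and then Lemma~\ref{lem:gaps} with $m=W/w_u$:
\[
\E T=\E\int_0^\infty\prod_u\varphi(w_ux)\dd x
\le\prod_u\left(\E\int_0^\infty\varphi(w_ux)^{W/w_u}\dd x\right)^{w_u/W}
\le\prod_u\left(\frac1{aW}\right)^{w_u/W}=\frac1{aW}.\qedhere
\]
\end{proof}

Thus weights do no harm to balance. They do slow the search, since the winner
need not be the next node after any probe. Our implementation searches each
range of weights separately, and the next section shows that a cost of this kind
cannot be avoided.

\subsection{A lower bound for every algorithm}

The central result is Theorem~\ref{thm:lower}. In the cell-probe model, memory
consists of $b$-bit cells with $b$-bit addresses, where $b\ge\log n$.
Computation and access to the seed are free. The \emph{update time} is
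$\tau\ge1$ if every sequence of $s$ updates makes at most $s\tau$ writes in
expectation. The \emph{lookup time} is $t\ge1$ if, after every sequence of
updates, a lookup of a random key reads at most $t$ cells in expectation.
Lookups may be adaptive, and must return $f(k,w)$.

We build $L$ tiers of nodes with equal total weights and very different sizes.
Only about one key in $L$ belongs to a given tier. Nevertheless a constant
fraction of all keys must check that tier, because most keys would belong to it
if more of its nodes were live. To check a tier of $m$ live nodes, a key must
read a cell that is read by roughly one key in $m$. Different tiers therefore
need different cells.

The geometric tiers follow the chronogram method of Fredman and Saks \cite{FS}
and the marked ancestor bound of Alstrup, Husfeldt and Rauhe \cite{AHR}.
Treating frequently read cells separately is also a known device; see for
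example \cite{VZ}. In those problems the answers are prescribed. Here the
algorithm chooses $f$, and we know only its ratio and its excess.

Let $f$ have ratio $\rho$ and excess $\delta$. For a positive integer $L$ set
\[
Q=\lceil400\rho L\rceil,\qquad
\gamma=\lceil10^7\rho L^2b\tau\rceil,\qquad
m_j=\gamma^{2j},\qquad R=m_L,
\]
and suppose that
\begin{equation}\label{eq:conditions}
2QR\le n\qquad\text{and}\qquad\rho\delta(1+\ln Q)\le10^{-6}.
\end{equation}
For $1\le j\le L$, \emph{tier} $j$ consists of $m_j$ blocks of $Q$ nodes. Each
of these nodes has weight $R/m_j$ when live. There are at most $n$ nodes in all,
and every weight is an integer at most $n$. A \emph{draw} of a tier selects one
uniform node from each block, independently, and so has total weight $R$.

The updates run in rounds $r=0,\ldots,R-1$. In round $r$, for each $j$ such that
$m_j$ divides $r$, we remove the live nodes of tier $j$ and insert a fresh draw.
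We stop after a uniformly random round and look up a random key.

Consider one tier $j$ and write $m=m_j$. Let $S$ be its draw when we stop. Let
$\omega$ consist of the seed, the stopping round and all other draws. Given
$\omega$, the set $S$ is a uniform draw. It determines the final weights $w(S)$,
the final memory $M(S)$, and the number $C(S)$ of writes since the start of the
round in which $S$ was drawn.

Let $w^*$ be obtained from $w(S)$ by making every node of tier $j$ live. This
vector depends only on $\omega$. It never occurs during the updates, but since
$f$ is stateless we may define the disjoint sets
\[
N_u=\{k:f(k,w^*)=u\}.
\]
The keys that the nodes of $S$ hold under $w^*$ but not under $w(S)$ have
measure
\[
X(S)=\sum_{u\in S}\mu\{k\in N_u:f(k,w(S))\ne u\}.
\]
For a monotone hash this is zero. We first bound $C$ and $X$ in general.

\begin{lemma}\label{lem:CX}
$\E\,C(S)\le2Lm\tau$ and $\E\,X(S)\le\delta(1+\ln Q)/L$.
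\end{lemma}

\begin{proof}
The full $R$ rounds contain at most $2R$ updates per tier, so they make at most
$2LR\tau$ writes in expectation. Divide the rounds into $R/m$ periods of $m$
rounds. The writes counted by $C(S)$ lie in the period in which we stop, which
is uniform and independent of the seed and the draws. This proves the first
bound.

For the second, generate $S$ from $w^*$ as follows. In stages $i=Q-1,\ldots,1$,
visit the blocks in turn and remove a uniformly random live node from each. Call
a key \emph{disturbed} by a removal if it changes node although its node was not
the one removed. Every key counted by $X(S)$ is at some point disturbed while
held by a node of $S$.

The weight vectors in this process are independent of the seed and have total
weight at least $LR$. By the definition of excess, one removal disturbs keys of
expected measure at most $\delta(R/m)/(LR)=\delta/(Lm)$. After a removal in
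stage $i$, every block has at least $i$ live nodes. Given $\omega$ and the
removals so far, which determine the disturbed keys, each live node ends up in
$S$ with probability at most $1/i$. Therefore
\[
\E\,X(S)\le\sum_{i=1}^{Q-1}m\cdot\frac{\delta}{Lm}\cdot\frac1i
\le\frac{\delta(1+\ln Q)}L.\qedhere
\]
\end{proof}

We also use the following Chernoff bound; see \cite{McDiarmid}.

\begin{lemma}\label{lem:chernoff}
If $Y$ is a sum of independent random variables with values in $[0,a]$, then
$\Pr(Y\le\frac12\E Y)\le\exp(-\E Y/(8a))$.
\end{lemma}

\begin{lemma}\label{lem:tiers}
If \eqref{eq:conditions} holds then $t\ge L/400$.
\end{lemma}

\begin{proof}
Suppose that $t<L/400$. We will find two draws of one tier, and a key that must
get different answers under them although its lookup reads the same data.

\emph{Choosing the tier.} The \emph{popularity} of a cell in the final memory is
the measure of the keys whose lookups read it. Let $T$ be the sum of all
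popularities, so that $\E T\le t$. Let $p_j$ be the measure of the keys that
read a cell with popularity in
\[
\left(\frac1{\gamma m_j},\ \frac\gamma{m_j}\right].
\]
These $L$ intervals are disjoint, so $\sum_jp_j\le T$. Fix $j$ with $\E
p_j\le1/400$, and use the notation above for tier $j$. Call a cell \emph{cold},
\emph{warm} or \emph{hot} according as its popularity is below, in or above the
interval for $j$. Let $G(S)$ be the set of keys that read no warm cell of
$M(S)$.

Call $(\omega,S)$ \emph{typical} if $T\le L$, if $\mu(G(S))\ge3/4$, and if the
peak-to-average load ratio under $w^*$ is at most $100\rho$. The vector $w^*$ is
independent of the seed. By Markov's inequality each condition fails with
probability at most $0.01$.

\emph{A fresh draw claims many keys of $G(S)$.} Fix a typical $(\omega,S)$. For
any draw $S'$ of tier $j$ define
\[
Y(S,S')=\sum_{u\in S'\setminus S}\mu(N_u\cap G(S)).
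\]
The total weight of $w^*$ is at least $QR$. The nodes live in $w(S)$ have weight
$LR$, so under $w^*$ their total load is at most $100\rho L/Q\le1/4$. The other
nodes of tier $j$ thus hold keys of $G(S)$ of measure at least $1/2$. Each holds
at most $100\rho/(Qm)$.

For a uniform draw $S'$, it follows that $Y$ has mean at least $1/(2Q)$ and is a
sum of $m$ independent terms in $[0,100\rho/(Qm)]$. Lemma~\ref{lem:chernoff}
gives
\begin{equation}\label{eq:fresh}
\Pr_{S'\text{ uniform}}\left(Y(S,S')\le\frac1{4Q}\right)\le\eta,
\qquad\text{where }\eta=\exp\left(-\frac m{1600\rho}\right).
\end{equation}

\emph{Fixing the hot cells.} If $T\le L$ then there are at most $Lm/\gamma$ hot
cells. In that case let $Z(S)$ list their addresses and contents, and otherwise
let $Z(S)=\bot$. The number of possible values of $Z$ is at most
\[
(2^{2b}+1)^{Lm/\gamma}+1\le\exp\left(\frac{3bLm}\gamma\right)
\le\exp\left(\frac m{3200\rho}\right).
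\]
Now sample $\omega$ and $S$, and choose $S'$ uniformly among the draws with
$Z(S')=Z(S)$. Then $(\omega,S')$ has the same distribution as $(\omega,S)$.

Given $\omega$, let $\pi_z$ be the probability that $Z(S)=z$. Conditioning a
uniform draw on $Z=z$ raises the bound \eqref{eq:fresh} to at most $\eta/\pi_z$.
So the probability that $(\omega,S)$ is typical and $Y(S,S')\le1/(4Q)$ is at
most
\[
\E\sum_{z:\pi_z>0}\pi_z\cdot\frac\eta{\pi_z}
\le\exp\left(-\frac m{3200\rho}\right)\le0.01 .
\]

\emph{The contradiction.} By Lemma~\ref{lem:CX}, each of $C(S)$ and $C(S')$
exceeds $200Lm\tau$ with probability at most $0.01$. By the same lemma,
\eqref{eq:conditions} and $Q\le401\rho L$,
\[
\Pr\left(X(S')>\frac1{16Q}\right)\le\frac{16Q\delta(1+\ln Q)}L\le0.01 .
\]
The failure probabilities sum to at most $0.07$. So we can fix $\omega$, $S$ and
$S'$ such that $(\omega,S)$ is typical, $Z(S)=Z(S')\ne\bot$, and
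\[
Y(S,S')>\frac1{4Q},\qquad X(S')\le\frac1{16Q},\qquad C(S)+C(S')\le400Lm\tau .
\]

The memory at the start of the round in which $S$ was drawn depends only on
$\omega$. Hence $M(S)$ and $M(S')$ differ in at most $400Lm\tau$ cells. In
$M(S)$, the keys that read a cold one of these cells have measure at most
\[
\frac{400Lm\tau}{\gamma m}\le\frac1{16Q}.
\]
From the keys counted by $Y(S,S')$, discard these keys and those counted by
$X(S')$. Some key $k$ remains, and $f(k,w(S'))$ is a node $u\in S'\setminus S$.

In $M(S)$ the lookup of $k$ reads no warm cell. Every cold cell that it reads
has the same contents in $M(S')$. So does every hot cell, since $Z(S)=Z(S')$.
The lookup therefore runs identically on the two memories and returns $u$ on
both. But $u$ is not live in $w(S)$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that every stateless hash with ratio
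$\rho$, excess $\delta$, update time $\tau$ and lookup time $t$, on cells of
$b\ge\log n$ bits, satisfies
\[
t\ge c\,\min\left\{\frac{\log n}{\log(2\rho b\tau)},\
\frac{e^{c/(\rho\delta)}}\rho\right\}.
\]
The second term is infinite if $\delta=0$. The bound holds even if there are
only $n$ possible nodes, each with a known weight of at most $n$, and updates
only insert and remove them.
\end{theorem}

\begin{proof}
For a small constant $c_1>0$ take
\[
L=\left\lfloor\min\left\{\frac{c_1\log n}{\log(2\rho b\tau)},\
\frac{\exp(10^{-6}/(\rho\delta))}{1100\rho}\right\}\right\rfloor .
\]
If $L=0$ the claim follows from $t\ge1$. Otherwise $1\le L\le b$, so $Q$ and
$\gamma$ are at most $(2\rho b\tau)^{O(1)}$. Then $2QR\le(2\rho
b\tau)^{O(L)}\le n$ when $c_1$ is small enough. Also $1+\ln Q\le\ln(1100\rho
L)$, which gives the second condition of \eqref{eq:conditions}. Now apply
Lemma~\ref{lem:tiers}.
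\end{proof}

\subsection{Allowing a little extra movement}\label{sec:nested}

Theorem~\ref{thm:lower} leaves room for constant time when $\delta$ is a
positive constant. We now achieve it with an algorithm that we call \emph{nested
hashing}. As in \cite{Chawla,Ishikawa}, each node owns a segment of a line, and
a key probes until it hits a segment. Our task is to make the segments a
function of the current weights alone, while moving them rarely. We group nodes
repeatedly by weight, as in dynamic sampling \cite{HMM,MVN}. We borrow placement
by priority and randomized sizes from history-independent data structures
\cite{NT,Hartline,BG}; see \cite{Kuszmaul} for the related problem of
history-independent allocation.

Fix a power of two $\lambda\ge8$. There are five levels of \emph{items},
numbered 0 to 4: nodes, classes, shelves, zones and the root. The weight of an
item is the total weight of the nodes in it, and items of weight 0 are absent.
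The seed supplies independent uniform offsets
$\theta_0,\ldots,\theta_4\in[0,1)$. An item of level $j$ and weight $x\ge1$ has
\emph{length}
\[
\sigma_j(x)=\lambda^{3j+\lceil\theta_j+\log_\lambda x\rceil},
\qquad\text{so that}\qquad
\lambda^{3j}x\le\sigma_j(x)<\lambda^{3j+2}x .
\]
Put $\sigma_j(0)=0$. Let $H=O(\log n)$ bound the number of possible node
lengths, and let $\ell=\lceil\log_\lambda H\rceil+2$. The members of each item
are as follows.
\begin{itemize}
  \item \emph{Class} $e$ contains the nodes of length $\lambda^e$.
  \item \emph{Shelf} $e$ contains the classes of length $\lambda^e$.
  \item \emph{Zone} $z$ contains the shelves $e$ with $z\ell\le e<(z+1)\ell$.
  \item The \emph{root} contains all zones.
\end{itemize}

Call classes, shelves and zones \emph{containers}. The members of a container of
length $\Lambda$ have total length at most $\Lambda/\lambda\le\Lambda/8$. We
place them in $[0,\Lambda)$ in order of decreasing length, breaking ties by
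name. A member of length $s$ tries independent uniform slots $[is,(i+1)s)$ and
takes the first that is free. Its tries are obtained by hashing its level, its
name, $s$ and $\Lambda$.

Zones go at fixed places in the root. There are at most $H$ classes, so a
nonempty zone $z$ has weight in
$(\lambda^{z\ell-5},H\lambda^{(z+1)\ell-4}]$. As $\lambda^\ell\ge H\lambda^2$,
two zones of the same parity differ in weight by a factor greater than
$\lambda$, and so have different lengths. A zone of length $s$ goes at $[s,2s)$
if its number is even, and at $[2s,3s)$ if it is odd. These intervals are
disjoint and lie in $[0,\sigma_4(W))$.

Composing the placements gives each live node $u$ a slot in the root. Its
\emph{segment} is the first $w_u$ units of that slot. A key is assigned by the
first of the points $y_1\sigma_4(W),y_2\sigma_4(W),\ldots$ that lies in a
segment.

\begin{lemma}\label{lem:place}
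Suppose that a container of length $\Lambda$ has members of total length at most
$\Lambda/8$. If a member of length $s$ is omitted and $\Lambda$ is kept fixed,
then each other member changes slot with probability at most $4s/\Lambda$.
\end{lemma}

\begin{proof}
Run the two placements side by side. Members before the omitted one are
unaffected. For a later member $i$ of length $s_i$, let $D_i$ be the measure of
the symmetric difference of the two occupied sets when its turn comes. Both sets
are unions of slots of length $s_i$.

The first try of $i$ that is free in at least one run is uniform over a set of
measure at least $7\Lambda/8$. Unless it lies in the symmetric difference, $i$
takes it in both runs. So, given the past, $i$ changes slot with probability at
most $2D_i/\Lambda$. The symmetric difference then grows by at most $2s_i$, and
otherwise it does not grow. Hence $\E D_i\le s\prod_{i'}(1+4s_{i'}/\Lambda)\le
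se^{1/2}<2s$.
\end{proof}

\begin{theorem}\label{thm:nested}
Nested hashing is stateless, gives every node $u$ a load of exactly $w_u/W$, and
uses at most $\lambda^{14}$ probes per key in expectation. Its excess is
$O(1/\log\lambda)$, with an absolute implied constant.
\end{theorem}

\begin{proof}
The segments are determined by the seed and the weights. They are disjoint, have
lengths $w_u$, and cover a fraction $W/\sigma_4(W)>\lambda^{-14}$ of the root.
This proves everything but the excess.

Add $\Delta$ to the weight of $u$. Let $x_i$ and $x_i'$ be the weights of item
$i$ before and after, and call $i$ \emph{resized} if its length changes. At
level $j$ these weights do not depend on $\theta_j$. If both are positive, the
probability over $\theta_j$ that $i$ is resized is at most
\begin{equation}\label{eq:resize}
\left|\log_\lambda\frac{x_i'}{x_i}\right|
\le\frac{|x_i-x_i'|}{\min(x_i,x_i')\ln\lambda}.
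\end{equation}
Let $d_j=\E\sum_i|x_i-x_i'|$, summed over level $j$. Then, summing over the
resized items of level $j$, including any that appear or disappear,
\begin{equation}\label{eq:minmax}
\E\sum_{i\text{ resized}}\min(x_i,x_i')\le\frac{d_j}{\ln\lambda},
\qquad
\E\sum_{i\text{ resized}}\max(x_i,x_i')\le2d_j .
\end{equation}
An item that is not resized keeps its parent, and contributes at most
$|x_i-x_i'|$ to the weight changes at the next level. A resized item contributes
at most $x_i+x_i'=|x_i-x_i'|+2\min(x_i,x_i')$. Since $\ln\lambda>2$ we get
$d_{j+1}\le2d_j$, and so $d_j\le2^j\Delta$.

Call a previously live node \emph{moved} if the left end of its segment changes,
and let $D$ be the total old weight of the moved nodes. For a moved node there
are two cases. If the node or its class, shelf or zone is resized, charge it to
the lowest such item. Otherwise the node, its class or its shelf changes slot in
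a container that is not resized; charge it to that item. In both cases the
charged item $i$ contains the node before and after the update. No node loses
weight, so the old weight charged to $i$ is at most $\min(x_i,x_i')$.

By \eqref{eq:minmax}, charges of the first kind total $O(\Delta/\ln\lambda)$ in
expectation. For the second kind, fix the offsets and take a container of level
$j+1$ that keeps its length $\Lambda$. Remove its old resized members one at a
time, then add its new resized members one at a time. Let $A$ be the total
length removed and added. By Lemma~\ref{lem:place}, each other member changes
slot with probability at most $4A/\Lambda$. Those members have total weight at
most $\Lambda/\lambda^{3j+3}$, so their expected charge is at most
$4A/\lambda^{3j+3}$. Over all containers of this level,
\[
\E\sum A\le2\lambda^{3j+2}\,\E\sum_{i\text{ resized}}\max(x_i,x_i')
\le4\lambda^{3j+2}d_j .
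\]
The expected charge of the second kind at level $j$ is thus at most
$16d_j/\lambda$. Altogether $\E D=O(\Delta/\ln\lambda)$.

Suppose that the root is not resized. Consider the first probe of a key that
lands in an old or a new segment. It is uniform on a set of measure at least
$W'$. The key stays where it was or goes to $u$, unless this probe lies in the
old segment of a moved node or in the new segment of a moved node other than
$u$. Those segments have total length at most $2D$. So the needless movement is
at most $2D/W'$.

Finally, the root is resized with probability at most $\Delta/(W\ln\lambda)$. In
that case the needless movement is at most the new load of the nodes other than
$u$, which is at most $W/W'$. This adds at most $\Delta/(W'\ln\lambda)$ to the
expectation.
\end{proof}

\subsection{Performance summary}

\begin{table}[ht]
  \centering
  \caption{Stateless hashes for polynomially bounded weights. Bounds are
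    expected, and update times are amortized. The last column takes
    $1/\log\log n\le\delta\le1$.}
  \label{table:summary}
  \medskip
  \begin{tabular}{|r || r | r | r |}
    \hline
     & Weighted rendezvous & Weighted multi-probe & Nested \\
    \hline
    Peak-to-average & $1$ & $K/(K-1)$ & $1$ \\
    Excess & $0$ & $0$ & $\delta$ \\
    Memory & $O(n)$ & $O(n)$ & $O(n)$ \\
    Update time & $O(1)$ & $O(\sqrt{\log n})$ & $2^{O(1/\delta)}$ \\
    Lookup time & $O(n)$ & $O(K\log n/\log\log n)$ & $2^{O(1/\delta)}$ \\
    \hline
  \end{tabular}
\end{table}

Table~\ref{table:summary} collects the properties of the two algorithms, using
the running times proved in Section~\ref{sec:performance}. Together they match
the lower bound.

\begin{theorem}\label{thm:main}
Fix $\rho>1$, and let words have $\Theta(\log n)$ bits. There are constants
$c',c''>0$ such that the following holds for all $0\le\delta\le1$. Every
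stateless hash with ratio $\rho$, excess $\delta$ and polylogarithmic update
time has lookup time
\[
\Omega\left(\min\left\{2^{c'/\delta},\ \frac{\log n}{\log\log n}\right\}\right).
\]
Given ideal hash functions there is such a hash, with $O(n)$ expected space and
$O(\log n)$ expected amortized update time, whose expected lookup time is
\[
O\left(\min\left\{2^{c''/\delta},\ \frac{\log n}{\log\log n}\right\}\right).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For $\delta>0$,
Theorem~\ref{thm:nested} gives excess $\delta$ with
$\lambda^{14}\le2^{c''/\delta}$ for a suitable $c''$. If $2^{c''/\delta}\le\log
n/\log\log n$, use nested hashing and Lemma~\ref{lem:time-nested}. Otherwise use
Theorem~\ref{thm:multi} with $K=\lceil\rho/(\rho-1)\rceil$, and
Lemma~\ref{lem:time-multi} with $B=\Theta(\sqrt{\log n})$.
\end{proof}

\section{Implementation}

Both algorithms use dictionaries with linear space and constant expected
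amortized time. One dictionary maps each live node to its weight and its
entries.

\subsection{Weighted multi-probe hashing}

Fix a power of two $B\ge2$. \emph{Group} $g$ holds the nodes with weights in
$[B^g,B^{g+1})$. Each nonempty group records the number $\hat n$ and total
weight $\hat W$ of its nodes at its last rebuild. It is rebuilt when either has
changed by more than a factor of 2. The group divides the ring into $\hat n$
equal buckets. Let $\hat w_u$ be $w_u$ rounded up to a power of two. Node $u$ is
listed in every bucket that meets the closed arc of length $\min(1,\hat w_u/\hat
W)$ ending at $h_u$.

A lookup runs in phases $s=1,2,4,\ldots$. Phase $s$ finds every score at most
$s/W$. If there is one, the lookup returns the node with the lowest. For each
probe $y$ and nonempty group, the phase scores the nodes in these buckets:
\begin{itemize}
  \item If $s\hat W\le W$, the bucket containing $y$.
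  \item Otherwise, the buckets containing $y+i\hat w/\hat W$, for integers $0\le
    i\le s\hat W/W$ and each of the $1+\log B$ rounded weights $\hat w$ possible
    in the group.
\end{itemize}
To see that this suffices, suppose that $d(y,h_u)\le sw_u/W$. In the first case
$y$ lies in the arc of $u$. In the second case so does the point with $\hat
w=\hat w_u$ and $i=\lfloor d(y,h_u)\hat W/\hat w_u\rfloor$.

\subsection{Nested hashing}

Each item stores its weight and length, and positions are stored relative to the
parent. A length is computed from the leading bit of the weight and a comparison
with precomputed thresholds. The root is an array of zones indexed by length and
parity, so the leading bits of a probe identify its zone.

The \emph{configuration} of a zone consists of its number, its length and the
lengths of its $\ell$ shelves. It determines the placement within the zone. For
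every configuration of zone $z$ we precompute a table that gives the shelf, if
any, covering each aligned interval of length $\lambda^{z\ell}$, together with
the position of that shelf.

A class or shelf has members of equal length. It keeps a dictionary that maps a
slot to its occupant and to the list of members that tried it. To insert a
member, follow its tries to the first slot that is empty or held by a member
later in the order. Evict that member, which continues its own tries in the same
way. To delete a member, withdraw its tries and give its slot to the earliest
member on that slot's list, if there is one. That member withdraws its later
tries, which frees another slot, and we repeat.

These procedures maintain the placement of Section~\ref{sec:nested}. Indeed,
after the turn of the inserted or deleted member, the occupied sets of the two
placements differ in exactly one slot at each turn, and the procedures follow
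that slot. A class or shelf whose length changes is rebuilt. This does not touch
the contents of its members.

\section{Performance}\label{sec:performance}

The bounds in this section are asymptotic. We report no measurements.

\subsection{Weighted multi-probe hashing}

\begin{lemma}\label{lem:time-multi}
Weighted multi-probe hashing takes $O(n)$ space and $O(B)$ expected amortized
time per update. A lookup takes $O(K(G+\log B))$ expected time, where
$G=O(1+\log n/\log B)$ is the number of nonempty groups.
\end{lemma}

\begin{proof}
Node $u$ has at most $2+\hat n\hat w_u/\hat W$ entries. Over its group these sum
to $O(\hat n)$. In group $g$ we have $\hat W\ge\hat nB^g$ and $\hat w_u\le
B^{g+1}$, so one node has $O(B)$ entries. A rebuild costs $O(\hat n)$ and
follows at least $\hat n/(2B)$ updates to the group. This gives the space and
update bounds.

The values $\hat W$ sum to at most $2W$, so phase $s$ visits $O(K(G+s\log B))$
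buckets. Which buckets these are does not depend on the node hashes. The size of
each is a sum of independent indicators with total mean $O(1)$, so it has second
moment $O(1)$.

A phase $s\ge2$ is reached only if the first probe has no score at most
$s/(2W)$. This has probability $\prod_u\max(1-\frac{sw_u}{2W},0)\le e^{-s/2}$.
By the Cauchy--Schwarz inequality, the expected cost of phase $s$ is
$O(e^{-s/4}K(G+s\log B))$. Summing over $s$ gives the lookup bound.
\end{proof}

Theorem~\ref{thm:lower} is also tight for monotone hashes beyond the setting of
Theorem~\ref{thm:main}. For fixed $\rho>1$ and $\log n\le\tau\le2^{\sqrt{\log
n}}$, taking $B=\Theta(\tau)$ gives lookup time $O(\log n/\log\tau)$. For $\log
n\le\rho\le n$, round the weights up to powers of $\lfloor\rho/2\rfloor$ and
take $K=B=2$. This gives ratio $\rho$, constant amortized update time and lookup
time $O(\log n/\log\rho)$.

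\subsection{Nested hashing}

\begin{lemma}\label{lem:time-nested}
Let $\lambda\le(\log n)^{O(1)}$. After $n^{o(1)}$ expected preprocessing time,
nested hashing takes $O(n)$ expected space, $O(\lambda)$ expected amortized time
per update, and $O(\lambda^{14})$ expected time per lookup.
\end{lemma}

\begin{proof}
A nonempty shelf $e$ has length between $\lambda^{e+1}$ and $H\lambda^{e+5}$. A
nonempty zone $z$ has length between $\lambda^{z\ell}$ and
$H\lambda^{(z+1)\ell+7}$. So each length in a configuration takes $O(\ell)$
values. As $\ell=O(\log\log n)$, a configuration fits in $o(\log n)$ bits, and
can be edited or used as an index in constant time. Each table has at most
$H\lambda^{\ell+7}\le H^2\lambda^{10}$ entries, so the tables take $n^{o(1)}$
space and expected time in all. Every member makes $O(1)$ tries in expectation,
so the remaining space is $O(n)$.

A probe is resolved by an access to the root, an access to a table and two
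dictionary searches. Theorem~\ref{thm:nested} then gives the lookup time.

An update changes the weight or membership of at most $2^j$ items of level $j$.
Changes to zones and to the root take constant time. Consider a class or shelf
that keeps its length $\Lambda$ and gains or loses a member of length $s$. It
has at most $\Lambda/(8s)$ members, so by Lemma~\ref{lem:place} only $O(1)$ of
them change slot in expectation. Condition on the tries of the members before
$i$, and on $i$ changing slot. Then $i$ still makes $O(1)$ tries in expectation:
it waits a geometric time for the one slot in which the two runs differ, and
another for a slot free in both. The tries of later members are independent of
these events. Each later member hits the slot of $i$ an expected $O(s/\Lambda)$
times, so the list of that slot has expected length $O(1)$. The same bounds hold
for the member gained or lost. The change therefore takes $O(1)$ expected time.

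It remains to bound the cost of rebuilds. Fix the offsets below the level of a
given class or shelf. Its members, before and after the update, have weights in
a single interval $(x,\lambda x]$. Only $O(1)$ of them change, so its weight
changes by $O(\lambda x)$. If $m\ge1$ members are unchanged, then by
\eqref{eq:resize} it is resized with probability $O(\lambda/m)$, and the rebuild
takes $O(m)$ expected time. If no member is unchanged, the rebuild takes $O(1)$
expected time.
\end{proof}

\section{Discussion}

With equal weights, multi-probe consistent hashing is stateless, monotone, well
balanced and constant-time. With polynomially bounded weights and logarithmic
words, no algorithm has all four of these properties. Relaxing balance helps
very little. By Theorem~\ref{thm:lower}, a stateless monotone hash with constant
lookup time and $n^{o(1)}$ update time has ratio $n^{\Omega(1)}$.

Where monotonicity is required, weighted multi-probe hashing keeps the ratio
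$\frac K{K-1}$ in expectation and uses linear space. For constant $K$ its lookup
time is optimal, up to a constant factor, among stateless monotone hashes with
constant ratio and polylogarithmic update time.

Where some needless movement is acceptable, nested hashing gives exact balance
in time independent of $n$. Its cost is exponential in $1/\delta$, as
Theorem~\ref{thm:lower} requires. Its constants are large, and we present it as
a proof of possibility rather than as a practical design.

Some questions remain. We have not determined the constant in the exponent of
$2^{\Theta(1/\delta)}$, nor the optimal time for a monotone hash whose ratio
tends to 1 as $n$ grows. The lower bound also relies on statelessness, and does
not apply to systems in which all clients share an ordered history of updates.

\end{document}
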